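# A Short Proof of Stable Recovery by Polar Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar deconvolution estimates several structured signals from noisy, compressed observations of their sum. Fan, Jeong, Joshi, and Friedlander proved an explicit error bound for this method when the measurements are Gaussian and the signals are randomly rotated. We give a short proof of their theorem, with the same constants. Normalizing by the largest error reduces the $k$-signal problem to an estimate for one rotation, and that estimate follows from shifting a Gaussian vector. The proof needs no induction on $k$, no comparison of orthogonal with Gaussian matrices, no Chevet inequality, and no concentration theorem for the rotation group. It also gives a weaker hypothesis and a smaller failure probability.

## I. Introduction

In a demixing problem, one must identify $k\ge2$ signals $x_1^\natural,\dots,x_k^\natural\in\mathbb R^n$ from data that depend only on their sum. Here the data are

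$$b=Mx_S^\natural+\eta,\qquad x_S^\natural:=\sum_{i=1}^k x_i^\natural, \tag{1}$$

where $M$ is a known $m\times n$ matrix and $\eta$ is noise. As in Chandrasekaran et al. [2], each $x_i^\natural$ is a nonnegative combination of a few elements of an atomic set $\mathcal A_i\subset\mathbb R^n$. Such structure is promoted by the gauge

$$\gamma_{\mathcal A}(x):=\inf\{\rho>0 \mid x\in\rho\operatorname{conv}(\mathcal A\cup\{0\})\},$$

which equals the infimum of $\sum_a c_a$ over all representations $x=\sum_{a\in\mathcal A}c_aa$ with $c_a\ge0$.

### A. The gauge of a sum

Given weights $\lambda_i>0$, let $\mathcal A_S:=\sum_i\lambda_i(\mathcal A_i\cup\{0\})$. Convex hulls commute with vector sums. Hence $\gamma_{\mathcal A_S}(x)<\rho$ exactly when $x=\sum_i x_i$ for some vectors with $\gamma_{\lambda_i\mathcal A_i}(x_i)<\rho$ for all $i$. This is the polar convolution identity of [3]:

$$\gamma_{\mathcal A_S}(x)=\inf\Big\{\max_i\gamma_{\lambda_i\mathcal A_i}(x_i)\ \Big|\ \sum_i x_i=x\Big\}. \tag{2}$$

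### B. The two-stage method

Fan et al. [1] first decompress the data by computing a solution $x_S^*$ of

$$\operatorname*{minimize}_x\ \ \gamma_{\mathcal A_S}(x)\quad\text{subject to}\quad\|Mx-b\|\le\alpha. \tag{P1}$$

They then deconvolve it by computing a solution $(x_1^*,\dots,x_k^*)$ of

$$\operatorname*{minimize}_{x_1,\dots,x_k}\ \ \max_i\gamma_{\lambda_i\mathcal A_i}(x_i)\quad\text{subject to}\quad\sum_i x_i=x_S^*. \tag{P2}$$

We call any tuple obtained in this way an *output* of the method. Their main result [1, Theorem 1] bounds $\|x_i^*-x_i^\natural\|$ for every output. It appears below as Corollary 1.

### C. Related work

McCoy and Tropp [4] analyzed the demixing of $k$ randomly rotated signals, and measured incoherence by the angle between one negated descent cone and the sum of the others. Gu and Banerjee [5] derived error bounds under the assumption that the norm of a sum of descent directions controls the sum of their norms. Fan et al. [1] obtained explicit constants in the rotation model by estimating the angles and statistical dimensions of successive partial sums of cones. We know of no other proof of their theorem.

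Our treatment of $M$ is the standard one based on Gordon's theorem [6], [7], which [1] also uses. The width estimate in Proposition 2 applies the two-cone argument of [1, Proposition 3] to all $k$ cones at once. The main difference lies in the treatment of the rotations; see Table I.

| Ingredient | Fan et al. [1] | This paper |
|---|:-:|:-:|
| Gordon's theorem and Gaussian concentration | ✓ | ✓ |
| Orthogonal-to-Gaussian matrix comparison [8] | ✓ | ✗ |
| Chevet's inequality | ✓ | ✗ |
| Concentration on $\mathrm{SO}(n)$ | ✓ | ✗ |
| Induction over partial sums of cones | ✓ | ✗ |

*Table I. Ingredients of the two proofs.*

The Gaussian shift in Proposition 3 adapts the PAC-Bayesian smoothing method; see Catoni and Giulini [9] and Zhivotovskiy [10]. Bounding the expected supremum of the shifted densities by the exponential of a Gaussian width is familiar from work on the Wills functional; see Vitale [11] and Mourtada [12]. We borrow these ideas, but use no theorem from those four papers.

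### D. Roadmap and contributions

Section II places the recovery errors in the descent cones. Section III bounds the errors when vectors from these cones cannot nearly cancel. Section IV shows that random rotations prevent such cancellation, and states the recovery theorem. The Appendix contains the proofs.

Two steps account for the simplification.

- **Normalizing by the largest summand.** The other summands then lie in a sum of *truncated* cones. The width of that set is the sum of the individual widths, whatever the rotations are (Proposition 4).
- **Estimating one fixed distance.** It remains to keep the unit vectors of one rotated set at distance more than $1/2$ from a fixed set. Gaussian concentration, Jensen's inequality, and Markov's inequality suffice for this (Proposition 3).

### E. Notation and assumptions

The norm $\|\cdot\|$ is Euclidean, with closed unit ball $\mathbb B$ and unit sphere $\mathbb S$ in $\mathbb R^n$. The vector $g\in\mathbb R^n$ is standard Gaussian. We write $[\xi]_+=\max\{\xi,0\}$, and read an upper bound with zero denominator as $+\infty$.

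A nonempty bounded set $\mathcal T$ has support function $h_{\mathcal T}(y):=\sup_{x\in\mathcal T}\langle x,y\rangle$ and Gaussian width $w(\mathcal T):=\mathbb E\,h_{\mathcal T}(g)$. The width is monotone, rotation invariant, and additive under vector sums. It satisfies $w(c\mathcal T)=|c|\,w(\mathcal T)$ for real $c$.

Let $\mathcal D_i$ be the closure of the descent cone $\operatorname{cone}\{d\mid\gamma_{\mathcal A_i}(x_i^\natural+d)\le\gamma_{\mathcal A_i}(x_i^\natural)\}$. Its statistical dimension is $\delta(\mathcal D_i):=\mathbb E\|\operatorname{proj}_{\mathcal D_i}(g)\|^2$. Put

$$\mathcal T_i:=\mathcal D_i\cap\mathbb B,\qquad \sigma:=\sum_{i=1}^k\sqrt{\delta(\mathcal D_i)}.$$

Because $h_{\mathcal T_i}(g)=\|\operatorname{proj}_{\mathcal D_i}(g)\|$, the Cauchy–Schwarz inequality gives

$$\sum_{i=1}^k w(\mathcal T_i)\le\sigma. \tag{3}$$

We work throughout in the measurement model of [1].

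**Assumption 1 (Measurements).** The entries of $M$ are independent standard Gaussians, and $\|\eta\|\le\alpha$. The numbers $\gamma_{\lambda_i\mathcal A_i}(x_i^\natural)$ have a common finite value $\tau$.

## II. Locating the errors

Identity (2) lets us treat both stages together, without introducing the descent cone of $\mathcal A_S$.

**Proposition 1 (Errors are descent directions).** For every output, the errors $e_i:=x_i^*-x_i^\natural$ satisfy

$$e_i\in\mathcal D_i\ \text{ for all } i,\qquad \Big\|M\sum_i e_i\Big\|\le2\alpha.$$

## III. Bounding the errors under separation

The data constrain only the sum of the errors. We therefore need a condition that stops large errors from having a small sum.

**Definition 1.** The cones $\mathcal D_1,\dots,\mathcal D_k$ are *separated* if

$$\max_i\|u_i\|\le2\,\Big\|\sum_i u_i\Big\|\qquad\text{for all }u_1\in\mathcal D_1,\dots,u_k\in\mathcal D_k.$$

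This one inequality controls both the individual errors and the width of the set on which $M$ must be bounded below.

**Proposition 2 (Recovery from separated cones).** Fix signals and atomic sets whose cones are separated, and let $t>0$. With probability at least $1-e^{-t^2/2}$, every output satisfies

$$\max_i\|x_i^*-x_i^\natural\|\le\frac{4\alpha}{\big[\sqrt{m-1}-2\sigma-t\big]_+}. \tag{4}$$

## IV. Separating the cones by random rotation

We begin with the estimate for a single rotation.

**Proposition 3 (Distance after one rotation).** Let $n\ge3$, and let $Q$ be uniform on $\mathrm{SO}(n)$. Let $\mathcal U\subset\mathbb B$ and $\mathcal V\subset\mathbb R^n$ be compact convex sets containing the origin. Then

$$\mathbb P\Big[\|Qu+v\|\le\tfrac12\text{ for some }u\in\mathcal U\cap\mathbb S,\ v\in\mathcal V\Big]\le\exp\Big(\sqrt n\,\big(w(\mathcal U)+w(\mathcal V)\big)-\frac n8\Big).$$

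We apply it in the rotation model of [1], [4]. Independence of the rotations from $M$ is implicit in [1], and we state it explicitly.

**Assumption 2 (Rotations).** There are fixed pairs $(\hat x_i,\hat{\mathcal A}_i)$ such that $x_i^\natural=Q_i\hat x_i$ and $\mathcal A_i=Q_i\hat{\mathcal A}_i$. Each $Q_i$ is uniform on $\mathrm{SO}(n)$, and $Q_1,\dots,Q_k,M$ are independent.

Since $\gamma_{Q\mathcal A}(Qx)=\gamma_{\mathcal A}(x)$, we have $\mathcal T_i=Q_i\hat{\mathcal T}_i$ for fixed sets $\hat{\mathcal T}_i$. In particular, $\sigma$ is not random.

**Proposition 4 (Rotated cones are separated).** Under Assumption 2, the cones are separated with probability at least $1-k\exp(\sigma\sqrt n-n/8)$.

Propositions 2 and 4 together give the recovery guarantee.

**Theorem 1.** Under Assumptions 1 and 2, for each $t>0$, every output satisfies (4) with probability at least

$$1-e^{-t^2/2}-k\exp\big(\sigma\sqrt n-n/8\big).$$

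**Corollary 1 (Fan et al. [1, Theorem 1]).** Under Assumptions 1 and 2, let $t_1,t_2>0$ and suppose that

$$\sigma\le\big(1-4^{-1/(k-1)}-t_2\big)\sqrt n/6. \tag{5}$$

Then every output satisfies

$$\max_i\|x_i^*-x_i^\natural\|\le\frac{4\alpha}{\big[\sqrt{m-1}-c\,\sigma-t_1\big]_+},\qquad c=2,$$

with probability at least $1-\exp(-t_1^2/2)-k(k-1)\exp\big(-\frac{n-2}{8}t_2^2\big)$.

The statement in [1] asserts this bound with a constant $c\le2$. Its proof also produces the value $c=2$.

### A. Comparison of the guarantees

The induction in [1] loses a factor each time a cone is added, which is the source of the term $4^{-1/(k-1)}$ in (5). That condition forces

$$\sigma<\frac{\log4}{6(k-1)}\sqrt n,\qquad t_2<\frac{\log4}{k-1}.$$

The exponent in the rotation failure probability is then at most of order $n/k^2$.

Theorem 1 has neither loss. For any $k$, the condition $\sigma\le\sqrt n/16$ makes the rotation failure probability at most $ke^{-n/16}$. For cones with a common statistical dimension $\delta$, this condition allows $k$ of order $(n/\delta)^{1/2}$, whereas (5) allows only order $(n/\delta)^{1/4}$.

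## V. Looking further

The proof of Proposition 3 uses only that $Q$ is orthogonal and that $Qy$ is uniform on $\mathbb S$ for each fixed unit vector $y$. It would be useful to find fast random transforms that satisfy a comparable exponential moment bound. Also, (4) requires $m$ of order $\sigma^2$, as in [1], while the threshold in [4] involves the smaller quantity $\sum_i\delta(\mathcal D_i)$. We do not address that gap here.

## Appendix: Proofs

### A. Two classical facts

We use two standard results, neither of which concerns random rotations or sums of cones.

**Gaussian concentration** [13, Theorem 5.5]. If $f:\mathbb R^n\to\mathbb R$ is 1-Lipschitz and $s\in\mathbb R$, then

$$\mathbb E\,e^{sf(g)}\le\exp\big(s\,\mathbb Ef(g)+s^2/2\big). \tag{6}$$

This applies to the support function of any nonempty subset of $\mathbb B$. Expanding at $s=0$ gives $\operatorname{Var}f(g)\le1$, and so $\mu:=\mathbb E\|g\|\ge\sqrt{n-1}$.

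**Gordon's theorem** [6], in the form of [7, Proposition 3.3]. Let $\mathcal K\subset\mathbb R^n$ be a fixed nonzero cone, let $M$ be an $m\times n$ standard Gaussian matrix, and let $t>0$. With probability at least $1-e^{-t^2/2}$,

$$\|Mx\|\ge\big(\sqrt{m-1}-w(\mathcal K\cap\mathbb S)-t\big)\|x\|\qquad\text{for all }x\in\mathcal K. \tag{7}$$

### B. Proof of Proposition 1

Both $x_S^*$ and $x_S^\natural$ are feasible for (P1), and their difference is $\sum_i e_i$. Thus $\|M\sum_i e_i\|\le2\alpha$. By (2) and optimality in the two programs,

$$\max_i\gamma_{\lambda_i\mathcal A_i}(x_i^*)=\gamma_{\mathcal A_S}(x_S^*)\le\gamma_{\mathcal A_S}(x_S^\natural)\le\tau.$$

Since $\tau=\gamma_{\lambda_i\mathcal A_i}(x_i^\natural)$ and $\gamma_{\lambda_i\mathcal A_i}=\gamma_{\mathcal A_i}/\lambda_i$, each $e_i$ lies in $\mathcal D_i$. ∎

### C. Proof of Proposition 2

Let $\mathcal K=\sum_i\mathcal D_i$. If $\mathcal K=\{0\}$, all errors vanish by Proposition 1. Otherwise, separation gives $\mathcal K\cap\mathbb S\subset2\sum_i\mathcal T_i$, so $w(\mathcal K\cap\mathbb S)\le2\sigma$ by (3). On the event (7), separation and Proposition 1 yield

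$$\max_i\|e_i\|\le2\,\Big\|\sum_i e_i\Big\|\le\frac{4\alpha}{[\sqrt{m-1}-2\sigma-t]_+}.\qquad∎$$

### D. Proof of Proposition 3

Call $Q$ *bad* if the event in the proposition occurs. We construct a positive function $Z(Q)$ that has small mean but is large at every bad $Q$. Let $\mathcal W:=\mathbb B\cap(-2\mathcal V)$, so that $w(\mathcal W)\le2w(\mathcal V)$. Define

$$F(y):=\frac{\mu\,h_{\mathcal W}(y)-w(\mathcal W)\|y\|}{\sqrt8}-\frac{\|y\|^2}{16},\qquad Z(Q):=\mathbb E_g\exp\Big(\sqrt n\,h_{\mathcal U}(g)-\frac n2+F(Qg)\Big).$$

**Step 1: $Z$ has small mean.** Write $g=\|g\|\theta$, where $\theta$ is uniform on $\mathbb S$ and independent of $\|g\|$. Jensen's inequality in the variable $\|g\|$, followed by (6), gives

$$\mathbb E\,e^{s\mu h_{\mathcal W}(\theta)}\le\mathbb E\,e^{sh_{\mathcal W}(g)}\le e^{sw(\mathcal W)+s^2/2}.$$

For fixed $y$, the vector $Qy$ has the law of $\|y\|\theta$. The choice $s=\|y\|/\sqrt8$ therefore shows that $\mathbb E_Q\,e^{F(Qy)}\le1$. By Fubini's theorem and (6),

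$$\mathbb E_QZ(Q)\le\mathbb E_g\,e^{\sqrt n\,h_{\mathcal U}(g)-n/2}\le e^{\sqrt n\,w(\mathcal U)}. \tag{8}$$

**Step 2: $Z$ is large at a bad rotation.** Suppose that $\|Qu+v\|\le1/2$ with $u\in\mathcal U\cap\mathbb S$ and $v\in\mathcal V$. Then $r:=\|v\|\ge1/2$. Since $\mathcal V$ is convex and contains the origin, it contains $v/(2r)$. Hence the unit vector $p:=-v/r$ belongs to $\mathcal W$. Moreover,

$$\langle Qu,p\rangle=\frac{1+r^2-\|Qu+v\|^2}{2r}\ge\frac{3/4+r^2}{2r}\ge\frac{\sqrt3}{2}.$$

Now let $z:=g+\sqrt n\,u$. Its law has density $y\mapsto e^{\sqrt n\langle u,y\rangle-n/2}$ with respect to the law of $g$. Since $h_{\mathcal U}(g)\ge\langle u,g\rangle$, Jensen's inequality gives

$$\log Z(Q)\ge\log\mathbb E_g\,e^{F(Qz)}\ge\mathbb E_gF(Qz).$$

We have $\mathbb E_g\,h_{\mathcal W}(Qz)\ge\mathbb E_g\langle Qz,p\rangle\ge\sqrt{3n}/2$. Also $\mathbb E\|z\|^2=2n$, so $\mathbb E\|z\|\le\sqrt{2n}$. Finally, $\mu\ge\sqrt{n-1}\ge\sqrt{2n/3}$ because $n\ge3$. Substitution gives

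$$\log Z(Q)\ge\frac n4-\frac{\sqrt n}{2}\,w(\mathcal W)-\frac n8\ge\frac n8-\sqrt n\,w(\mathcal V). \tag{9}$$

Markov's inequality, applied with (8) and (9), proves the proposition. ∎

### E. Proof of Proposition 4

For $n\le2$ the asserted probability is negative, so assume $n\ge3$. If the cones are not separated, there are $u_j\in\mathcal D_j$ with $\max_j\|u_j\|>2\|\sum_j u_j\|$. Rescale so that the maximum equals one, and let $i$ attain it. Then $u_j\in\mathcal T_j$ for every $j$, and so the following event occurs:

$$\|Q_iu+v\|\le\tfrac12\quad\text{for some } u\in\hat{\mathcal T}_i\cap\mathbb S,\quad v\in\mathcal V_i:=\sum_{j\ne i}\mathcal T_j. \tag{10}$$

Now fix $i$ and condition on $(Q_j)_{j\ne i}$. The set $\mathcal V_i$ is then fixed, compact, and convex, and it contains the origin. By (3),

$$w(\hat{\mathcal T}_i)+w(\mathcal V_i)=\sum_{j=1}^k w(\mathcal T_j)\le\sigma.$$

Proposition 3 bounds the probability of (10) by $\exp(\sigma\sqrt n-n/8)$. Summing over the $k$ choices of $i$ completes the proof. ∎

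### F. Proofs of Theorem 1 and Corollary 1

Condition on the rotations, which are independent of $M$, and apply Proposition 2 whenever the cones are separated. Adding the failure probability from Proposition 4 proves Theorem 1.

For the corollary, $4^{-1/(k-1)}\ge1/4$, so (5) implies $0<t_2\le\frac34(1-8\sigma/\sqrt n)<1$. Therefore $t_2^2\le1-8\sigma/\sqrt n$, and

$$k\exp\Big(\sigma\sqrt n-\frac n8\Big)\le k\exp\Big(-\frac n8t_2^2\Big)\le k(k-1)\exp\Big(-\frac{n-2}{8}t_2^2\Big).$$

The corollary follows from Theorem 1 with $t=t_1$. ∎
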